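\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf C-OPH with 2-Universal Bin Splits: Tight Bias Bounds and a Repair with One Table Lookup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Circulant One Permutation Hashing (C-OPH) estimates the Jaccard similarity by splitting $D$ coordinates into $K$ bins and re-using one permutation of length $D/K$ inside the bins. On the basis of experiments, \citet{COPH} recommend performing the split with the 2-universal (2U) hash $(\alpha x+\beta)\bmod p$. We determine the cost of this substitution. For two vectors whose union has size $f$, in a sufficiently high dimension, the worst-case bias is $\Theta(\min\{f/K,\,K/f\})$. It is small for very short and for very long vectors, but it is a constant when $f$ is comparable to $K$, however many bins are used and however random the order inside them is.\\

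\noindent We then show that a small change repairs the split: read the constant $\beta$ from a random table of length $s$, indexed by a second 2U hash. The bias becomes $O(1/s)$, and the mean squared error (MSE) is within $O(1/s)$ of its value under fully random hashing. This follows from an invariance principle for smooth functions of any average of minwise samples. Its constants do not depend on the data, the dimension, the number of samples or the densification rule, and the rate $1/s$ is tight.\\

\noindent As a consequence, the permutation of length $D/K$ is unnecessary. With $O(K/\varepsilon)$ words of storage in total, one matches the MSE of the exact C-OPH on every pair of vectors, up to an additive $\varepsilon/K+O(K\log D/D)$.
\end{abstract}

\section{Introduction}

Minwise hashing (MinHash)~\citep{Broder97,BCFM} compresses binary vectors into short sketches that can be compared entry by entry. For $\bm v,\bm w\in\{0,1\}^D$, let $A$ be the intersection of their supports and $S$ the union. The Jaccard similarity is
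\[
J=\frac af,\qquad a=|A|,\quad f=|S|.
\]
Each entry of the sketch orders the $D$ coordinates and records the first non-zero one. The entries for $\bm v$ and $\bm w$ collide exactly when the first element of $S$ lies in $A$. The fraction $\hat J$ of collisions among $K$ entries is therefore unbiased if each order is uniformly random. Since $K$ random orders are expensive to store and to apply, much work has gone into using fewer of them.

\subsection{Circulant One Permutation Hashing (C-OPH)}

One Permutation Hashing (OPH)~\citep{OPH} uses a single permutation $\sigma$ to split the coordinates into $K$ bins, and takes one sample per bin. Empty bins are ``densified'' by borrowing from other bins~\citep{Shri17}. In re-randomized densification (ReDen)~\citep{ReDen}, the borrowed bin is ordered afresh. In another direction, C-MinHash~\citep{CMH} applies $\sigma$ and then $K$ circulant shifts of one permutation $\pi$; see \citet{KHW} for a recent analysis.

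C-OPH-$(\sigma,\pi)$~\citep{COPH} combines the two ideas, by ordering the bins internally with shifts of one permutation $\pi$ of length $D/K$. Its authors observed experimentally that, in both C-MinHash and C-OPH, a 2U hash can take the place of $\sigma$ with no visible loss. The resulting C-OPH-$(2U,\pi)$ stores only ``$1/K$'' of a permutation.

For C-MinHash this substitution cannot create bias, because each shift of $\pi$ is already a uniform order on all coordinates. For C-OPH the situation is less clear: $\pi$ compares only coordinates in the same bin, and the 2U hash decides which coordinates those are. This paper asks when the 2U split is safe, and how much stored randomness makes it safe on all data.

\subsection{Hash Functions in Place of Permutations}\label{sec:related}

For a single MinHash, relative bias $\varepsilon$ is guaranteed by $O(\log(1/\varepsilon))$-wise independence~\citep{Indyk}, and this degree of independence is necessary~\citep{PT16}. \citet{CHLW} recently extended both bounds to $k$-min-wise hashing. Linear hashing can favor a single element by a logarithmic factor~\citep{BCFM,PT16}. Bottom-$k$ sketches work with pairwise independence~\citep{Thorup13}, but their entries are not aligned across vectors, as indexing and linear learning require.

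The closest negative result is experimental. \citet{DKT17} found that densified OPH overestimates $J$ when a linear hash supplies both the bins and the order inside them. In their test the intersection is a dense set of small integers and the symmetric difference is scattered. Our lower bound uses the same kind of data.

The closest positive results use tabulation, which makes at least $c$ lookups in tables of length $\Sigma\ge D^{1/c}$. Twisted tabulation has relative minwise bias $\tilde O(1/\Sigma)$~\citep{DT14}. Mixed tabulation gives Chernoff-type bounds for OPH once $\Sigma$ is also at least of order $K\log K(\log\log K)^2$~\citep{DKRT15}. That analysis compares with a fully random experiment whose set sizes are perturbed by a factor $1\pm\tilde O(\Sigma^{-1/2})$. Tornado tabulation~\citep{Tornado} strengthens the underlying local uniformity property.

\subsection{Summary of Contributions}

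First, we show that the worst-case bias of C-OPH-$(2U,\pi)$ is $\Theta(\min\{f/K,K/f\})$ (Theorem~\ref{thm:bias}). The upper bound holds for every universal split. The lower bound holds for the specific hash proposed in \citet{COPH}, with a perfectly random $\pi$. In particular, there are pairs with $J=1/3$ and $\E\hat J\ge0.34$ for all large $K$.

Second, we analyze the hash function
\[
h(x)=\big(\alpha x+T[\chi(x)]\big)\bmod p,
\]
where $\chi$ is 2U and $T$ is a random table of length $s$. We prove that no smooth function of an average of minwise samples distinguishes $h$ from a fully random function by more than $O(1/s)$ (Theorem~\ref{thm:inv}). Hash functions of this form are classical in the design of dictionaries~\citep{DM90,Pagh99}; what is new is the guarantee. Compared with the tabulation results above, it needs one lookup and a table whose length is independent of $D$. It loses no logarithmic factors, and it identifies the MSE up to $o(1/K)$ as soon as $s/K\to\infty$. Tabulation remains stronger in two respects: its errors are relative where ours are additive, and its tail bounds are much smaller.

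Third, we apply this to C-OPH and reduce its storage from $D/K$ to $O(K/\varepsilon)$ words, with a guarantee for every pair of vectors (Theorem~\ref{thm:coph}).

\section{Background: C-OPH as a Family of Orders}\label{sec:pre}

Write $[n]=\{0,\dots,n-1\}$. Logarithms are natural. A \emph{split} gives each coordinate $x$ a bin $b(x)\in[K]$ and an offset $o(x)\in\Z_d$. In C-OPH-$(\sigma,\pi)$ we have $d=D/K$, and these are the quotient and remainder of $\sigma(x)$ on division by $d$. Let $\pi:\Z_d\to[d]$ be a uniformly random bijection.

Hash $k\in[K]$ scans the bins, starting with bin $k$ and continuing through the others in a uniformly random order. In the first non-empty bin, it returns the element $x$ minimizing $\pi(o(x)-k)$. The scan orders are shared by all vectors, which is the consistent way of choosing a uniformly random non-empty bin. The split, $\pi$ and the scan orders are independent. Among the scan orders we only use pairwise independence.

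Thus hash $k$ is a total order on the coordinates. We call the first element of $S$ in this order the \emph{winner} of hash $k$, so that $\hat J$ is the fraction of winners that lie in $A$.

Let $a_i$ and $f_i$ count the elements of $A$ and of $S$ in bin $i$, and let $m$ be the number of bins with $f_i>0$. Averaged over $k$, each of these bins is selected with probability $\frac1K(1+\frac{K-m}m)=\frac1m$. If offsets within a bin are distinct, the winner is uniform in the selected bin. Hence
\begin{equation}\label{eq:mean}
\E[\hat J\mid\text{split}]=\frac1m\sum_{i:f_i>0}\frac{a_i}{f_i}.
\end{equation}
The same formula holds for ReDen, and therefore so do the results of the next section.

\section{The Bias of C-OPH-$(2U,\pi)$}\label{sec:bias}

Let $p\ge D$ be an odd prime. The \emph{2U split} is
\begin{equation}\label{eq:2U}
\sigma(x)=(\alpha x+\beta)\bmod p,\qquad b(x)=\lfloor K\sigma(x)/p\rfloor,\qquad o(x)=\sigma(x)\bmod d,
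\end{equation}
where $d=\lceil p/K\rceil$, and $\alpha\ne0$ and $\beta$ are independent and uniform in $\Z_p$. For $x\ne y$, the pair $(\sigma(x),\sigma(y))$ is a uniform pair of distinct residues. So the split is universal~\citep{CW79}:
\begin{equation}\label{eq:univ}
P[b(x)=b(y)]\le\frac{d-1}{p-1}\le\frac1K.
\end{equation}
\citet{COPH} take $\alpha$ odd, which selects one of $\alpha$ and $p-\alpha$. This affects nothing below. The law of the image set of a pair, or of an interval, is unchanged when $\alpha$ is negated.

\subsection{Approach: An Interval Against a Random Set}

We take $D=p$ and $A=[a]$. The other $r=f-a$ elements of $S$ are drawn independently and uniformly from $\Z_p$, and form a set $B$.

It is convenient to pass to a \emph{continuous model}. There, $x\in A$ falls in bin $\lfloor K\{\theta x+\theta'\}\rfloor$, where $\theta,\theta'$ are independent and uniform in $[0,1)$ and braces denote the fractional part. The elements of $B$ fall in independent uniform bins. Let $\bm N=(N_i)_{i\in[K]}$ be the bin loads of $A$, and let $G(\bm N)$ be the expectation of (\ref{eq:mean}) over the bins of $B$. If $\bm N^*$ denotes the loads under fully random bins, then $\E G(\bm N^*)=a/f$ by symmetry.

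\begin{lemma}\label{lem:cont}
Let $D=p>f^2$. There is a pair of vectors with $|A|=a$ and $|S|=f$ for which the 2U split gives $\E\hat J\ge\E G(\bm N)-3Kf^2/p$.
\end{lemma}

\begin{proof}
With probability at least $1-f^2/p$, the elements of $B$ are distinct and lie outside $A$. Their images under $\sigma$ are independent, uniform, and independent of $(\alpha,\beta)$. Allowing $\alpha=0$ for the images of $A$ changes probabilities by at most $1/p$.

Now add independent uniform variables from $[0,1)$ to $\alpha$, to $\beta$ and to each image of $B$, and divide by $p$. This produces the continuous model. Each point $\sigma(x)/p$ moves by less than $f/p$ on the circle, so it changes bin with probability at most $Kf/p$. Adding the three errors proves the bound on average over valid sets $B$, and hence for one of them.
\end{proof}

Put $\mu=a/K$, $N=N_0$ and $N^*=N_0^*$. All the $N_i$ have the same law. The bins of the elements of $A$ are pairwise independent, so $N$ has the same mean and variance as $N^*\sim\mathrm{Bin}(a,1/K)$. The bias comes from the much heavier tail of $N$. As in \citet{BCFM}, we examine slopes $\theta$ close to a fraction. Below, $\varphi$ is Euler's totient function.

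\begin{lemma}\label{lem:tail}
There is an absolute constant $c_1>0$ such that $P[N\ge j]\ge c_1\mu^2/j^3$ for all integers $j$ with $\max\{1,\mu\}\le j\le a$.
\end{lemma}

\begin{proof}
Let $Q=\lfloor a/j\rfloor$, so that $1\le Q\le\min\{a,K\}$. For each reduced fraction $i/q\in[0,1)$ with $q\le Q$, consider the slopes $\theta\in[\frac iq,\frac iq+\frac1{2aK})$. These intervals are disjoint subsets of $[0,1)$, since distinct fractions with denominators at most $Q$ differ by at least $1/Q^2\ge1/(aK)$.

For such a slope, $\theta x\in\frac{ix}q+[0,\frac1{2K})$ for all $x\in[a]$. Modulo $1$, each multiple of $1/q$ occurs as $ix/q$ for at least $\lfloor a/q\rfloor\ge j$ values of $x$. So $N\ge j$ whenever $\{\theta'+l/q\}<\frac1{2K}$ for some $l$, an event of probability $\frac q{2K}$. Therefore
\[
P[N\ge j]\ge\frac1{4aK^2}\sum_{q\le Q}q\,\varphi(q).
\]
The sum is at least a constant times $Q^3$, and $Q\ge a/(2j)$.
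\end{proof}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:bias}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every split that satisfies $P[b(x)=b(y)]\le 1/K$ for $x\neq y$ and has distinct offsets within bins, and for every pair of vectors,
\[
|\E\hat J-J|\le\frac{\min\{f,K\}}{f+K}.
\]
\item[(ii)] Let $f,K\ge C$ and $D=p\ge C(f+K)^3$. For the 2U split, some pair with union size $f$ has
\[
\E\hat J-J\ge c\min\Big\{\frac fK,\frac Kf\Big\}.
\]
\item[(iii)] If in (ii) $f=3K$, then some pair has $J=1/3$ and $\E\hat J\ge0.34$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (iii), the worst-case MSE of C-OPH-$(2U,\pi)$ does not tend to zero as $K\to\infty$. This does not contradict the experiments of \citet{COPH}, which concern particular word-occurrence vectors. In our examples, the two vectors share a block of consecutive coordinates.
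\end{remark}

\begin{proof}[Proof of (i)]
By (\ref{eq:mean}), $\E\hat J=\sum_{x\in A}P_x$, where $P_x=\E[1/(mf_{b(x)})]$ and $\sum_{x\in S}P_x=1$. We have $m\le\min\{f,K\}$ and $\E f_{b(x)}\le1+f/K$. Jensen's inequality gives
\[
P_x\ge\frac1{\min\{f,K\}(1+f/K)}=\frac1f\Big(1-\frac{\min\{f,K\}}{f+K}\Big).
\]
Summing over $A$ bounds $\E\hat J$ from below, and summing over $S\setminus A$ bounds it from above.
\end{proof}

\begin{proof}[Proof of (ii)]
The error in Lemma~\ref{lem:cont} is at most $\frac3C\min\{f/K,K/f\}$. It therefore suffices to choose $a$ so that $\mathcal D=\E G(\bm N)-\E G(\bm N^*)$ has the required size.

Lay the bins on $[0,1)$ in a uniformly random order, as intervals of length $1/K$. Give each element an independent uniform \emph{time} in the interval of its bin. By (\ref{eq:mean}), $G(\bm N)$ is the probability that the earliest element lies in $A$. The times of $B$ are independent, uniform, and independent of the times of $A$. Their minimum $W$ has density $\rho(w)=r(1-w)^{r-1}$, and $\E W^n\le n!/r^n$. We distinguish two cases, according to a large constant $\Lambda$ fixed in the first.

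\medskip\noindent\textbf{Case 1: $f\ge\Lambda K$.} Take $a=\lfloor f/\Lambda\rfloor$, so that $\mu\ge1$. Conditioning on $W$,
\[
\mathcal D=\int_0^1\rho(w)\Delta(w)\,dw,\qquad \Delta(w)=(1-w)^a-P[\text{no element of $A$ has time below $w$}].
\]
Let $X=N-\mu$ and $X^*=N^*-\mu$. Both are at least $-\mu$, with mean zero and a common variance at most $\mu$. For $w<1/K$ only the first bin matters. Writing $e^{-t}=1-Kw$ and $z=t\mu$, we then have
\begin{equation}\label{eq:Delta}
\Delta(w)=e^{-z}\big(\E e^{-tX^*}-\E e^{-tX}\big).
\end{equation}

We first show that $\Delta(w)\ge-1/\mu$ for all $w$. For $w\ge1/K$, this follows from Chebyshev's bound $P[N=0]\le1/\mu$. For $w<1/K$, note that $(e^{-u}-1+u)/u^2$ decreases on $\mathbb R$. Hence $e^{-tX}\le1-tX+e^zX^2/\mu^2$. Since $\E e^{-tX^*}\ge1$, the claim follows from (\ref{eq:Delta}).

Next let $y=aw\le1/2$. Then $Kw\le1/2$ and $y\le z\le2y\le1$. Put $R(u)=1-u+u^2/2-e^{-u}$. The first two moments cancel in (\ref{eq:Delta}), so
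\[
\Delta(w)=e^{-z}\big(\E R(tX)-\E R(tX^*)\big).
\]
For $u\ge-1$ we have $|R(u)|\le|u|^3/2$. Also $\E|X^*|^3\le(\mu+3\mu^2)^{3/4}\le3\mu^2$, and $\E[|X|^3;X<0]\le\mu\E X^2\le\mu^2$. So $X^*$ and the negative values of $X$ together contribute at least $-2t^3\mu^2$ to the bracket.

For the positive values of $X$, note that $R'\ge0$ everywhere and $R'(u)\ge u^2/6$ on $[0,1]$. Suppose $y\ge3/K$. For $\mu\le x\le1/t$, Lemma~\ref{lem:tail} applies with $j=\lceil\mu+x\rceil\le3x\le a$. It gives
\[
\E[R(tX);X>0]\ge\frac{t^3}6\int_\mu^{1/t}x^2P[X\ge x]\,dx\ge\frac{c_1}{162}\,t^3\mu^2\log\frac1z.
\]
Now $t^3\mu^2=z^3/\mu$. Using $\mu\Delta\ge-1\ge-16y^3$ when $y>1/2$, we obtain for all $w$, with $c_2=c_1/(162e)$,
\[
\mu\Delta(w)\ge-16y^3+c_2\,y^3\log\frac1{2y}\cdot\one\{3/K\le y\le1/2\}.
\]
Let $\tau=a/r\in[\frac1{2\Lambda},\frac1{\Lambda-1}]$. The interval $[\frac1{2r},\frac1r]$ has $\rho$-mass at least $\frac12-\frac1e>\frac18$. On it, $y\in[\tau/2,\tau]\subseteq[3/K,1/2]$, provided that $\Lambda\ge3$ and $K\ge12\Lambda$. Integrating,
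\[
\mu\mathcal D\ge\tau^3\Big(\frac{c_2}{64}\log\frac1{2\tau}-96\Big).
\]
Fix $\Lambda$ so large that the bracket is at least $1$. Then $\mathcal D\ge(2\Lambda)^{-3}K/f$.

\medskip\noindent\textbf{Case 2: $f<\Lambda K$.} Take $a=\lfloor\epsilon f\rfloor$ for a small constant $\epsilon<1/\Lambda$. If $C$ is large, then $3\le a\le K$.

Consider $j+1$ elements in one bin, one of them marked. Let $\gamma_j$ be the probability that the marked element and at least one of the others come before $W$. Let $\kappa$ be the probability that three given elements of one bin all come before $W$. Then
\[
\gamma_0=0,\qquad\gamma_1\le\gamma_j\le j\gamma_1\ \ (j\ge1),\qquad\gamma_2=2\gamma_1-\kappa,\qquad\gamma_1\le\E W\le1/r.
\]
Moreover $\kappa=\frac1K\E[\lfloor KW\rfloor+\{KW\}^3]$. With probability at least $1/2$ we have $W\ge\frac1{2r}$, and hence $KW\ge\frac1{2\Lambda}$. For $u\ge\frac1{2\Lambda}$ we have $\lfloor u\rfloor+\{u\}^3\ge u/(4\Lambda^2)$. It follows that $\kappa\ge1/(16\Lambda^2r)$.

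Suppose a new element of $A$ is added to a bin that already holds $j\ge0$ of them. Then $G$ increases by the probability that the new element is the only element of $A$ before $W$. If we ignore the other bins, this probability is $\E W-\gamma_j$. Two elements in different bins both come before time $w$ with probability at most $w^2$, because their intervals are sampled without replacement. So the true increase lies between $\E W-\gamma_j-2a/r^2$ and $\E W-\gamma_j$.

Let $G_0$ be the value of $G$ when the $a$ elements occupy distinct bins. Up to relabeling the bins, any load vector is reached from there by $\sum_i(N_i-1)_+\le\sum_i\binom{N_i}2$ moves, each taking an isolated element to an occupied bin. With $\Gamma(n)=\sum_{j<n}\gamma_j$, we conclude that
\[
\Big|G(\bm N)-G_0+\sum_i\Gamma(N_i)\Big|\le\frac{2a}{r^2}\sum_i\binom{N_i}2,
\]
and likewise for $\bm N^*$. The bounds on $\gamma_j$ give
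\[
\gamma_1\binom n2-\gamma_1\binom n3\le\gamma_1(n-1)_+\le\Gamma(n)\le\gamma_1\binom n2-\kappa\one\{n\ge3\}.
\]
We use the upper bound for $N$ and the lower bound for $N^*$. We have $\E\binom N2=\E\binom{N^*}2\le\mu^2/2$ and $\E\binom{N^*}3\le\mu^3/6$. By Lemma~\ref{lem:tail},
\[
\mathcal D\ge K\Big(\kappa P[N\ge3]-\frac{\gamma_1\mu^3}6-\frac{2a\mu^2}{r^2}\Big)\ge\frac{K\mu^2}r\Big(\frac{c_1}{432\Lambda^2}-\frac{\epsilon\Lambda}6-4\epsilon\Big).
\]
For small $\epsilon$ the last bracket is a positive constant, and $K\mu^2/r\ge\epsilon^2f/(4K)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $a=K$ and $r=2K$. By Lemma~\ref{lem:cont}, it suffices to show that $\liminf_{K\to\infty}\E G(\bm N)>0.34$. Let $U_j=\frac1K\sum_i(N_i-j)_+$. Since $a=K$, the fraction of bins containing no element of $A$ is $U_1$.

We first compute $\E U_j$ by a standard lattice count; compare \citet{SV05}. The load $N$ is the number of points $(x,\theta x+\theta'-i)$, $x,i\in\Z$, in the box $[0,K-1]\times[0,1/K)$. These points belong to a translate of a lattice of determinant one. Every triangle in the box has area below $1/2$, so the points in the box are collinear. Consecutive ones differ by a primitive vector $(q,q\theta-i)$, with $q\ge1$ and $\gcd(q,i)=1$. Thus $(N-j)_+$ counts the pairs in the box that differ by $j$ times such a vector. Integrating over $\theta'$ and then $\theta$,
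\[
\E U_j=\sum_{q\ge1}(K-jq)_+\frac{\varphi(q)}q\int_{\mathbb R}\Big(\frac1K-j|u|\Big)_+du\longrightarrow\frac3{\pi^2j^2},
\]
because $\varphi(q)/q$ has mean value $6/\pi^2$. (In this proof, $\pi$ denotes the number.)

Let $Z$ be Poisson with mean $2$. Put $\psi(0)=0$ and, for $n\ge1$,
\[
\psi(n)=\E\frac n{n+Z}=n\int_0^1u^{n-1}e^{-2(1-u)}du.
\]
In particular $\psi(1)=\frac{1-e^{-2}}2$, $\psi(2)=\frac{1+e^{-2}}2$ and $\psi(3)=\frac{3(1-e^{-2})}4$. The sequence $\psi$ is concave, so
\[
\psi(n)=\psi(1)n-\sum_{j\ge1}\delta_j(n-j)_+,\qquad\delta_j=2\psi(j)-\psi(j-1)-\psi(j+1)\ge0.
\]
Given $\bm N$, both $m/K$ and $\frac1K\sum_ia_i/f_i$ change by at most $2/K$ when one element of $B$ moves. They therefore have variance $O(1/K)$. By the Poisson approximation to the binomial, uniformly in $\bm N$,
\[
G(\bm N)+o(1)=\frac{\psi(1)-\sum_j\delta_jU_j}{1-e^{-2}U_1}\ge\psi(1)-\frac{(\delta_1-e^{-2}\psi(1))U_1+\sum_{j\ge2}\delta_jU_j}{1-e^{-2}}.
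\]
Here $\delta_1-e^{-2}\psi(1)<0.2385$, and $\sum_{j\ge2}\delta_j/j^2\le\delta_2/4+(\psi(3)-\psi(2))/9<0.0227$. By dominated convergence,
\[
\liminf_{K\to\infty}\E G(\bm N)\ge0.4323-\frac{0.3040\cdot0.2612}{0.8646}>0.3404.\qedhere
\]
\end{proof}

\section{Repairing the Split with One Table Lookup}\label{sec:inv}

\subsection{Approach: One Circulant Shift per Group}

The constant $\beta$ in (\ref{eq:2U}) rotates all coordinates together, so it preserves the pattern that $\alpha$ creates. We instead divide the coordinates into $s$ groups and rotate each group independently.

Let $p\ge3$. Let $\chi:[D]\to[s]$ and $H:[D]\to\Z_p$ be random maps such that
\begin{equation}\label{eq:pair}
P[\chi(x)=\chi(y),\ H(x)-H(y)=z]\le\frac1{sp}\qquad\text{for all }x\ne y\text{ and }z\in\Z_p.
\end{equation}
Let $T[0],\dots,T[s-1]$ be uniform in $\Z_p$, independent of each other and of $(\chi,H)$. Define
\begin{equation}\label{eq:h}
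h(x)=\big(H(x)+T[\chi(x)]\big)\bmod p.
\end{equation}
Our \emph{standard choice} is a prime $p\ge D$, the map $H(x)=\alpha x$ with $\alpha$ uniform in $\Z_p$, and for $\chi$ the bin map of an independent 2U split with $s$ bins. It satisfies (\ref{eq:pair}) by (\ref{eq:univ}).

When $f$ is much larger than $s$, the groups are large and each of them retains its arithmetic structure. The point of the analysis is that two elements of the same group are rarely both in a position to win.

\subsection{Theoretical Analysis}

Fix a non-empty $S\subseteq[D]$, and let $\Omega=S\times\Z_p$. A \emph{minwise statistic} is specified by a total order on $\Omega$ and a score $g:\Omega\to[0,1]$. Its value on a hash function $h$ is the score of the earliest point of the graph $\{(x,h(x)):x\in S\}$.

For example, suppose that a hash ranks each $x$ by an arbitrary fixed function of $(x,h(x))$. Its collision indicator is then a minwise statistic with $g(x,z)=\one\{x\in A\}$. This covers the hashes of C-OPH, ReDen and C-MinHash, once we condition on their remaining randomness.

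\begin{theorem}\label{thm:inv}
Let $Y=\frac1M\sum_{k=1}^MY_k$ be an average of any number of minwise statistics. Let $h$ be given by (\ref{eq:pair}) and (\ref{eq:h}), and let $h^*:[D]\to\Z_p$ be fully random. Suppose that $\Phi:\mathbb R\to\mathbb R$ satisfies $|\Phi'|\le L_1$ and that $\Phi'$ is $L_2$-Lipschitz. Then
\[
\big|\E\Phi(Y(h))-\E\Phi(Y(h^*))\big|\le\frac{57L_1+30L_2}s.
\]
\end{theorem}

\begin{remark}
The rate $1/s$ is tight for the standard choice. Let $S=\{0,1,2\}$, order by hash value, and let $p\to\infty$. The three hash values are independent unless all three elements share a group. In the limit, that event has probability at least $s\int(1/s-2|u|)_+du=1/(2s)$. On it, the scaled values are $\theta'-\theta$, $\theta'$ and $\theta'+\theta$ modulo $1$. The middle element then wins with probability $\E\min\{\theta,1-\theta\}=1/4$ instead of $1/3$. So the limiting bias is at least $1/(24s)$.
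\end{remark}

\begin{proof}
We use Lindeberg's method and replace one group at a time, as \citet{MZ13} do for threshold functions. Our groups are dependent through $H$, so we condition on $(\chi,H)$. We then cut each order off before the conditioning can do harm.

\medskip\noindent\textbf{Step 1: pairs in a group.} Take $h^*$ independent of $(\chi,H,T)$, and fix $(\chi,H)$. For $j\in[s]$ let
\[
\xi_j=\{(x,h(x)):x\in S,\ \chi(x)=j\},\qquad\xi_j^*=\{(x,h^*(x)):x\in S,\ \chi(x)=j\}.
\]
These $2s$ random sets are independent. Every point $(x,z)\in\Omega$ with $\chi(x)=j$ belongs to each of $\xi_j$ and $\xi^*_j$ with probability $1/p$. For distinct $\omega,\omega'\in\Omega$, define
\[
\nu(\omega,\omega')=\sum_{j\in[s]}\big(P[\omega,\omega'\in\xi_j]+P[\omega,\omega'\in\xi_j^*]\big).
\]
For $F\subseteq\Omega$, let $\nu(F)$ be the sum of $\nu$ over unordered pairs in $F$.

Let $\omega=(x,z)$ and $\omega'=(y,z')$. If $x=y$, then $\nu(\omega,\omega')=0$. Otherwise
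\[
\nu(\omega,\omega')=\one\{\chi(x)=\chi(y)\}\Big(\frac1p\one\{H(x)-H(y)=z-z'\}+\frac1{p^2}\Big).
\]
Averaging over $(\chi,H)$ and using (\ref{eq:pair}), we get, for fixed $\omega,\omega'$ and fixed $F$,
\begin{equation}\label{eq:nu}
\E_{\chi,H}\,\nu(\omega,\omega')\le\frac2{sp^2},\qquad\E_{\chi,H}\,\nu(F)\le\frac{(|F|/p)^2}s.
\end{equation}

A \emph{hybrid} is a union $\bigcup_j\zeta_j$, with a fixed choice of $\zeta_j\in\{\xi_j,\xi_j^*\}$ for each $j$. Bonferroni's inequality gives $\sum_jP[\zeta_j\cap F\ne\emptyset]\ge|F|/p-\nu(F)$. By independence,
\begin{equation}\label{eq:miss}
P[\text{the hybrid misses }F]\le\exp\big(\nu(F)-|F|/p\big).
\end{equation}
If one group is omitted, the sum loses at most $1$, so (\ref{eq:miss}) holds with an extra factor $e$.

\medskip\noindent\textbf{Step 2: truncation.} Let $F_k$ be the longest prefix of the $k$-th order with $\nu(F_k)\le1$, and put $t_k=|F_k|/p$. For any $\zeta\subseteq\Omega$, let $Y_k^\circ(\zeta)$ be the score of the earliest point of $\zeta\cap F_k$, or $0$ if there is none. Let $Y^\circ$ be the average of the $Y_k^\circ$.

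On the graph of $h$ or of $h^*$, the statistics $Y_k$ and $Y^\circ_k$ differ only if the graph misses $F_k$. This is impossible if $F_k=\Omega$. Otherwise it has probability at most $e^{1-t_k}$, by (\ref{eq:miss}).

Suppose $F_k\ne\Omega$ and $t_k\le t$. Then the prefix of length $\min\{\lfloor tp\rfloor+1,|\Omega|\}$ has $\nu>1$. By (\ref{eq:nu}) and Markov's inequality, this has probability at most $(t+1)^2/s$ over $(\chi,H)$. Therefore
\[
\E_{\chi,H}\big[e^{-t_k};F_k\ne\Omega\big]=\int_0^\infty e^{-t}P[t_k\le t,\ F_k\ne\Omega]\,dt\le\frac5s.
\]
Replacing $Y$ by $Y^\circ$ for both $h$ and $h^*$ thus costs at most $10eL_1/s$.

\medskip\noindent\textbf{Step 3: replacing one group.} Fix $(\chi,H)$ and $j$. Let $\eta=\bigcup_{i<j}\xi_i^*\cup\bigcup_{i>j}\xi_i$, and let $\zeta$ be either $\xi_j$ or $\xi_j^*$. For a point $\omega$ of group $j$, let $I_k(\omega)$ indicate that $\omega\in F_k$ and that no point of $\eta$ precedes $\omega$ in the $k$-th order. Put
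\[
\delta_k(\omega)=Y_k^\circ(\eta\cup\{\omega\})-Y_k^\circ(\eta),\qquad\delta(\omega)=\frac1M\sum_k\delta_k(\omega),\qquad y=Y^\circ(\eta).
\]
Then $|\delta_k(\omega)|\le I_k(\omega)$.

Suppose that $n$ points of $\zeta$ have $I_k=1$. The difference $Y_k^\circ(\eta\cup\zeta)-Y_k^\circ(\eta)$ equals $\delta_k$ at the earliest of them, or $0$ if $n=0$. So it differs from $\sum_{\omega\in\zeta}\delta_k(\omega)$ by at most $(n-1)_+\le\binom n2$. We also have
\[
|\Phi(y+u+u')-\Phi(y+u)-\Phi(y+u')+\Phi(y)|\le L_2|u||u'|.
\]
Adding the increments $\delta(\omega)$ one at a time, we obtain
\begin{equation}\label{eq:expand}
\Phi(Y^\circ(\eta\cup\zeta))=\Phi(y)+\sum_{\omega\in\zeta}\big[\Phi(y+\delta(\omega))-\Phi(y)\big]+\mathcal R,
\end{equation}
where, summing over unordered pairs of distinct points,
\[
|\mathcal R|\le\sum_{\{\omega,\omega'\}\subseteq\zeta}\Big(\frac{L_1}M\sum_kI_k(\omega)I_k(\omega')+\frac{L_2}{M^2}\sum_{k,l}I_k(\omega)I_l(\omega')\Big).
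\]
Both choices of $\zeta$ are independent of $\eta$ and have the same one-point probabilities. Hence the first two terms on the right of (\ref{eq:expand}) have the same expectation for both.

Let $i_k(\omega)$ be the number of points of $\Omega$ preceding $\omega$ in the $k$-th order. If $\omega\in F_k$, these points form a set with $\nu\le1$. So (\ref{eq:miss}), with one group omitted, gives $\E I_k(\omega)\le e^{2-i_k(\omega)/p}$. If $\omega\notin F_k$, then $I_k(\omega)=0$. In all cases,
\[
\E[I_k(\omega)I_l(\omega')]\le\exp\big(2-\max\{i_k(\omega),i_l(\omega')\}/p\big).
\]
This bound depends neither on $j$ nor on $(\chi,H)$.

\medskip\noindent\textbf{Step 4: summing over groups.} Sum $\E|\mathcal R|$ over $j$ and over both choices of $\zeta$. Each pair $\{\omega,\omega'\}$ receives the weight $\nu(\omega,\omega')$. Now average over $(\chi,H)$ and use (\ref{eq:nu}). Since each $i_k$ is injective, the total is at most
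\[
\frac{e^2(L_1+L_2)}{sp^2}\sum_{i,i'\ge0}e^{-\max\{i,i'\}/p}=\frac{e^2(L_1+L_2)}{sp^2}\cdot\frac{1+e^{-1/p}}{(1-e^{-1/p})^2}\le\frac{4e^2(L_1+L_2)}s.
\]
The last step uses $1-e^{-1/p}\ge1/(p+1)$ and $p\ge3$. Adding the cost of Step 2 completes the proof, as $10e+4e^2<57$ and $4e^2<30$.
\end{proof}

Let $\hat J$ and $\hat J^*$ be a collision estimator of the kind described above, computed with $h$ and with $h^*$ respectively. We may take $\Phi(y)=y$, or $\Phi(y)=(y-J)^2$ extended linearly outside $[0,1]$. This gives
\begin{equation}\label{eq:cor}
|\E\hat J-\E\hat J^*|\le\frac{57}s,\qquad\big|\E(\hat J-J)^2-\E(\hat J^*-J)^2\big|\le\frac{174}s.
\end{equation}
For $0<t\le1$, a piecewise quadratic cutoff with $L_1=2/t$ and $L_2=4/t^2$ gives
\[
P\big[|\hat J-J|\ge2t\big]\le P\big[|\hat J^*-J|>t\big]+\frac{234}{st^2}.
\]
Finally, for a fixed test function of $\sqrt K(\hat J-J)$ with two bounded derivatives, the error is $O(K/s)$. So any limit law for $\sqrt K(\hat J^*-J)$ carries over to $\hat J$ when $s/K\to\infty$.

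\section{Practical Implementation: From $D/K$ to $O(K/\varepsilon)$ Words}\label{sec:practice}

Once the split is made by $h$, the length of $\pi$ no longer has to be $D/K$. We may use any $d\ge K$ and let several coordinates share an offset, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Binary vector $\bm v\in\{0,1\}^D$; hash $h$ from (\ref{eq:h}), standard choice; permutation $\pi$ of length $d\ge K$; scan orders}
\KwOut{$K$ hash values}
\For{each $x$ with $v_x=1$}{
$u\leftarrow\lfloor Kd\,h(x)/p\rfloor$,\quad $b(x)\leftarrow\lfloor u/d\rfloor$,\quad $o(x)\leftarrow u\bmod d$\;
}
\For{$k\in[K]$}{
Find the first non-empty bin in the $k$-th scan order\;
Output the $x$ in that bin with the lexicographically smallest $\big(\pi(o(x)-k),\,h(x),\,x\big)$\;
}
\caption{C-OPH-$(h,\pi)$}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:coph}
Assume that $K$ divides $D$, $K^2\le D$, $d\ge K$ and $p\ge sD(D+Kd)$. For any pair of non-zero vectors, let $V_\sigma$ be the MSE of the exact C-OPH-$(\sigma,\pi)$, which uses permutations of lengths $D$ and $D/K$. Then Algorithm~\ref{alg:main} satisfies
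\[
|\E\hat J-J|\le\frac{58}s,\qquad\big|\E(\hat J-J)^2-V_\sigma\big|\le\frac{175}s+\frac{36}d+\frac{(36+\log2D)K}D.
\]
\end{theorem}

\begin{remark}
The scan orders can be stored in $O(K)$ words. Generate the $k$-th one by a Fisher--Yates shuffle whose draw from $[j]$ is $((\alpha_jk+\beta_j)\bmod p)\bmod j$, with all $\alpha_j,\beta_j$ independent and uniform in $\Z_p$. Any two scan orders are then within total variation distance $2K^2/p$ of independent uniform ones. This adds at most $2K^2/p\le2/s$ to the second bound.
\end{remark}

\begin{proof}
Consider the \emph{ideal model} in which the numbers $h(x)/p$ are replaced by independent uniform variables in $[0,1)$. It is unbiased by symmetry. Denote its MSE by $V(d)$.

We can realize this model by adding uniform noise from $[0,1/p)$ to each $h^*(x)/p$. The winners are unchanged unless $h^*$ has a collision on $S$ or some point crosses a multiple of $1/(Kd)$. This has probability at most $(f^2+fKd)/p\le1/s$. By (\ref{eq:cor}), the bias of Algorithm~\ref{alg:main} is at most $58/s$, and its MSE is within $175/s$ of $V(d)$.

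\medskip\noindent\textbf{Changing $d$.} Let $V(\infty)$ be the MSE when bins are independent and uniform, and each hash independently picks a uniform element of its selected bin. We claim that
\begin{equation}\label{eq:Vd}
|V(d)-V(\infty)|\le36/d\qquad\text{for all }d\ge K.
\end{equation}
Both estimators are unbiased, so it suffices to compare the joint laws of the winners of two hashes $k\ne l$. Condition on the bins and the scan orders. If the two hashes select different bins, their winners are independent and uniform in those bins, even given $\pi$.

Suppose they select the same bin, with $n$ elements. Since $k\not\equiv l\pmod d$, the $2n$ residues $o(x)-k$ and $o(x)-l$ are distinct except with probability at most $3\binom n2/d$. When they are distinct, the randomness of $\pi$ makes the winners independent and uniform.

The two hashes can select the same bin only if one of them found its own bin empty. Let $n_k$ be the load of the bin selected by hash $k$. The left side of (\ref{eq:Vd}) is thus at most $6/d$ times
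\[
\E\Big[\binom{n_k}2;\text{ bin $k$ is empty}\Big]=\binom f2\frac1{K^2}\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)^{f-2}.
\]
For $f\le2$ this quantity is at most $1$. For $f\ge3$ the sum is at most $1/(e^{(f-2)/K}-1)\le2K^2/(f-2)^2$, so the quantity is at most $f(f-1)/(f-2)^2\le6$. This proves (\ref{eq:Vd}). Applying it to $d$ and to $D/K$ gives $|V(d)-V(D/K)|\le36/d+36K/D$.

\medskip\noindent\textbf{Passing to a permutation.} In the ideal model with $d=D/K$, the elements of $S$ have independent uniform positions in $[D]$, and ties are broken at random. In each occupied position, keep the element that wins the tie. Move all other elements to distinct unoccupied positions, chosen uniformly.

This construction is invariant under permutations of the positions. So the resulting injection is uniform, and it is independent of the set of moved elements. Each element is moved with probability at most $f/(2D)$. A winner changes only if the new winner was moved. Hence $|V(D/K)-V_\sigma|\le f/D$.

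There is a second bound. In both models, bins $k\ne l$ are both non-empty except with probability at most $2e^{-f/K}$. On that event the two winners form a uniform pair of distinct elements of $S$. Hence $|V(D/K)-V_\sigma|\le2e^{-f/K}$. The smaller of the two bounds is at most $K\log(2D)/D$, which completes the proof.
\end{proof}

With $s=d=\lceil213K/\varepsilon\rceil$, the MSE is within $\varepsilon/K+O(K\log D/D)$ of that of the exact C-OPH. The table, the permutation $\pi$ and the scan orders together occupy $O(K/\varepsilon)$ words of $O(\log(D/\varepsilon))$ bits. Relative to the 2U split, each non-zero coordinate costs one more 2U evaluation and one table lookup. The constants have not been optimized, and we report no experiments.

\section{Conclusion}

A random order inside the bins cannot compensate for a 2U bin split. The worst-case bias of C-OPH-$(2U,\pi)$ has order $\min\{f/K,K/f\}$, so it is a constant when the bins hold a few elements each. Reading the additive constant of the hash from a table of length $s$ brings the bias and the MSE within $O(1/s)$ of their fully random values, for any average of minwise samples. For C-OPH, this makes the number of stored words proportional to the length of the sketch and independent of the dimension.

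Two questions remain. The first is whether polynomial splits of higher degree, such as 4U hashing, also have constant bias when $f$ is comparable to $K$. The second is whether a sum of $t$ independent copies of (\ref{eq:h}) reduces the error to $s^{-\Omega(t)}$.

\begin{thebibliography}{99}

\bibitem[Bercea et~al.(2023)]{Tornado}
I.~O. Bercea, L.~Beretta, J.~Klausen, J.~B.~T. Houen, and M.~Thorup. Locally uniform hashing. In \emph{FOCS}, 2023.

\bibitem[Broder(1997)]{Broder97}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Broder et~al.(2000)]{BCFM}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{J. Comput. Syst. Sci.}, 60:630--659, 2000.

\bibitem[Carter and Wegman(1979)]{CW79}
J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{J. Comput. Syst. Sci.}, 18:143--154, 1979.

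\bibitem[Chen et~al.(2026)]{CHLW}
X.~Chen, S.~Huang, X.~Li, and H.~Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

\bibitem[Dahlgaard and Thorup(2014)]{DT14}
S.~Dahlgaard and M.~Thorup. Approximately minwise independence with twisted tabulation. In \emph{SWAT}, 2014. arXiv:1404.6724.

\bibitem[Dahlgaard et~al.(2015)]{DKRT15}
S.~Dahlgaard, M.~B.~T. Knudsen, E.~Rotenberg, and M.~Thorup. Hashing for statistics over $k$-partitions. In \emph{FOCS}, 2015. arXiv:1411.7191.

\bibitem[Dahlgaard et~al.(2017)]{DKT17}
S.~Dahlgaard, M.~B.~T. Knudsen, and M.~Thorup. Practical hash functions for similarity estimation and dimensionality reduction. In \emph{NIPS}, 2017. arXiv:1711.08797.

\bibitem[Dietzfelbinger and Meyer auf der Heide(1990)]{DM90}
M.~Dietzfelbinger and F.~Meyer auf der Heide. A new universal class of hash functions and dynamic hashing in real time. In \emph{ICALP}, 1990.

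\bibitem[Indyk(2001)]{Indyk}
P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{J. Algorithms}, 38:84--90, 2001.

\bibitem[Kang et~al.(2026)]{KHW}
K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Li et~al.(2012)]{OPH}
P.~Li, A.~B. Owen, and C.-H. Zhang. One permutation hashing. In \emph{NIPS}, 2012.

\bibitem[Li et~al.(2019)]{ReDen}
P.~Li, X.~Li, and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In \emph{NeurIPS}, 2019.

\bibitem[Li and Li(2021a)]{CMH}
X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{COPH}
X.~Li and P.~Li. C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544, 2021.

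\bibitem[Meka and Zuckerman(2013)]{MZ13}
R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. \emph{SIAM J. Comput.}, 42:1275--1301, 2013.

\bibitem[Pagh(1999)]{Pagh99}
R.~Pagh. Hash and displace: Efficient evaluation of minimal perfect hash functions. In \emph{WADS}, 1999.

\bibitem[P\u{a}tra\c{s}cu and Thorup(2016)]{PT16}
M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ACM Trans. Algorithms}, 12(1), 2016.

\bibitem[Shrivastava(2017)]{Shri17}
A.~Shrivastava. Optimal densification for fast and accurate minwise hashing. In \emph{ICML}, 2017.

\bibitem[Str\"ombergsson and Venkatesh(2005)]{SV05}
A.~Str\"ombergsson and A.~Venkatesh. Small solutions to linear congruences and Hecke equidistribution. \emph{Acta Arith.}, 118:41--78, 2005.

\bibitem[Thorup(2013)]{Thorup13}
M.~Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In \emph{STOC}, 2013.

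\end{thebibliography}

\end{document}
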